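\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Id}{Id}
\setlist[enumerate,1]{label=\rm(\roman*),itemsep=1pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
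\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Leaving the Convex Hull of Orbits:
Sharp Minimization Rates Between Mean Value and Inertial Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider forward-backward iterations for convex minimization in
an infinite-dimensional Hilbert space, in which each step starts
from an affine combination of the past iterates. We ask how much
negative weight these combinations must carry to reach a given
accuracy. Let $1/\beta$ be the Lipschitz constant of the gradient.
For arbitrary bounds on the negative weight at each iteration, step
sizes at most $\beta$, and no overrelaxation, we determine the best
worst-case objective error within a factor of $32$. When negative
weights are free at prescribed iterations and forbidden at the
others, we determine it exactly for the proximal point method, and
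for the gradient method with steps at most $3\beta/2$. We also
construct a single smooth convex function on which $N$ gradient
steps of size at most $2\beta$, $K$ of which use negative weights,
leave an error of order at least $1/(N(K+1))$ up to logarithmic
factors, for every $N$ and every choice of the weights.
\end{abstract}

\section{Introduction}

Many first-order methods reuse their past by taking each step from
a combination of earlier iterates. Given operators
$(T_n)_{n\in\NN}$ on a real Hilbert space $\HH$, they iterate
\begin{equation}
\label{e:1}
x_{n+1}=\overline{x}_n+\lambda_n(T_n\overline{x}_n-\overline{x}_n),
\quad\text{where}\quad
\overline{x}_n=\sum_{j=0}^n\mu_{n,j}x_j
\quad\text{and}\quad\sum_{j=0}^n\mu_{n,j}=1.
\end{equation}
The mean value method of Mann \cite{Mann53} has nonnegative
weights. Inertial methods \cite{Alva01,Beck09,Nest83} use
$\overline{x}_n=(1+\eta_n)x_n-\eta_nx_{n-1}$. Combettes and Glaudin
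\cite{Comb17} gave one convergence theory for both families and for
general real arrays $(\mu_{n,j})$. The position of an array
relative to Mann's setting is measured by its
\emph{negative masses}
\begin{equation}
\label{e:nu}
\nu_n=\sum_{j=0}^n\max\{0,-\mu_{n,j}\}
=\frac12\Bigg(\sum_{j=0}^n|\mu_{n,j}|-1\Bigg).
\end{equation}
Thus, condition (a) of \cite[Algorithm~1.2]{Comb17} says that
$\sup_n\nu_n<+\infty$, and the summability condition on the orbit
in \cite[Theorem~3.1]{Comb17} involves only the rows with
$\nu_n>0$. We say that iteration $n$ \emph{extrapolates} if
$\nu_n>0$.

For convex minimization, two rates are recalled in
\cite[Remark~4.12]{Comb17}. The memoryless method, in which
$\nu_n\equiv0$, has objective error $o(1/n)$, and an inertial
method in which $\nu_n\to1$ has error $o(1/n^2)$. It is natural to
ask what the rest of the framework can achieve. Can a mean value
method with well-chosen weights be accelerated? Do a few very large
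extrapolations suffice, or many very small ones? Does it matter
when they occur?

Exact worst-case errors are known at the two ends of the scale.
Without memory, they are given in \cite{Dror14,Tebo23} for the
gradient method and in \cite{Tayl17} for the proximal point method.
With unrestricted weights, the gradient method of \cite{KimF16} is
optimal \cite{Dror17}, and so is the proximal method of
\cite{Barr23,Gule92,Mont13}, as shown in \cite{Jang23}. Less is
known in between. Luner and Grimmer \cite{Lune24} proved that, for
standard step sizes, averaging the output of the gradient method
does not help, whereas one final extrapolation along $x_N-x_0$ is
worth about $\sqrt{N/\log N}$ further steps. Liu \cite{Liu26} found
the limits of such postprocessing for the gradient norm, and showed
that periodic extrapolation improves the constant in the $O(1/N)$
rate. Linear rates for Anderson-type extrapolation with an $\ell^1$
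bound on the weights are obtained in \cite{Barr20} from a
constrained Chebyshev problem.

In this paper we prescribe an arbitrary budget
$\nu_n\leq\kappa_n\in[0,+\infty]$ for each iteration and establish
matching lower and upper bounds. Two consequences, stated here for
a constant step size $\gamma$ not exceeding the inverse Lipschitz
constant and for $\lambda_n\leq1$, give the flavor of the results.
If the budgets are nonincreasing and at most $1$, the best
worst-case error after $N$ steps is, within absolute constants,
\begin{equation}
\frac{1}{\gamma\big(N+(\sqrt{\kappa_1}+\cdots+
\sqrt{\kappa_{N-1}})^2\big)}.
\end{equation}
If instead $K$ extrapolations of arbitrary size are allowed, at the
best prescribed times, then this error is equivalent, as
$N/(K+1)\to+\infty$, to
\begin{equation}
\label{e:rho}
\frac{\rho_K}{\gamma N},\quad\text{where}\quad\rho_0=\frac14
\quad\text{and}\quad(\forall k\in\NN)\quad
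\rho_{k+1}=\rho_k(1-\rho_k).
\end{equation}
The setting is as follows.

\begin{problem}
\label{prob:1}
Let $\HH$ be an infinite-dimensional real Hilbert space and let
$\beta\in\RPP$. An \emph{instance} is a triple $(f,g,x_0)$, where
$f\in\Gamma_0(\HH)$, $g\colon\HH\to\RR$ is convex with a
$1/\beta$-Lipschitzian gradient, $x_0\in\HH$, and $h=f+g$ has a
minimizer $\widehat{x}$ such that $\|x_0-\widehat{x}\|\leq1$. The
goal is to make the \emph{error} $h(x)-h(\widehat{x})$ small. We
write $\mathcal F$ for the class of all instances, $\mathcal P$ for
those with $g=0$, and $\mathcal G$ for those with $f=0$.
\end{problem}

\begin{algorithm}
\label{algo:1}
Let $N\geq1$ and let $(\gamma_n)_{0\leq n<N}$ be step sizes in
$\RPP$. A \emph{scheme} consists of relaxation parameters
$(\lambda_n)_{0\leq n<N}$ in $\RPP$ and a real array
$(\mu_{n,j})_{0\leq j\leq n<N}$ whose rows sum to $1$. On an
instance $(f,g,x_0)$, iterate
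\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{for}\;n=0,\ldots,N-1\\
\left\lfloor
\begin{array}{l}
\overline{x}_n=\sum_{j=0}^n\mu_{n,j}x_j\\[1mm]
x_{n+1}=\overline{x}_n+\lambda_n\Big(\prox_{\gamma_nf}
\big(\overline{x}_n-\gamma_n\nabla g(\overline{x}_n)\big)
-\overline{x}_n\Big).
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

\begin{definition}
\label{d:1}
Fix $N$, the step sizes, and budgets $(\kappa_n)_{1\leq n<N}$ in
$[0,+\infty]$. A scheme is \emph{admissible} if $\lambda_n\leq1$
for $0\leq n<N$ and $\nu_n\leq\kappa_n$ for $1\leq n<N$. Let
$\mathcal C$ be a class of instances. A number $E$ is
\begin{enumerate}[label=\rm(\alph*)]
\item
\emph{unavoidable} on $\mathcal C$ if there is one instance in
$\mathcal C$ on which every admissible scheme has error at least
$E$ at $x_N$;
\item
\emph{attainable} on $\mathcal C$ if there is one admissible
scheme, with $\lambda_n\equiv1$, which has error at most $E$ at
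$x_N$ on every instance in $\mathcal C$;
\item
\emph{optimal} on $\mathcal C$ if it is unavoidable and attainable.
\end{enumerate}
\end{definition}

\begin{remark}
\label{r:1}
Let us relate these notions to \cite{Comb17}.
\begin{enumerate}
\item
Iteration \eqref{e:algo} is the error-free form of the method of
\cite[Remark~4.11]{Comb17}. If the array is continued by
$\overline{x}_n=x_n$ for $n\geq N$, it satisfies conditions
(a)--(d) of \cite[Algorithm~1.2]{Comb17}. The arrays that realize
our attainable bounds therefore belong to that framework.
\item
In the definition of an unavoidable error, the instance is chosen
before the scheme. Such a bound thus applies to weights computed
adaptively, even with full knowledge of $f$ and $g$.
\item
Overrelaxation is allowed in \cite{Comb17}, with $\lambda_n<2$. It
affects the unavoidable errors below by a factor of at most $2$;
see Remark~\ref{r:over}.
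\end{enumerate}
\end{remark}

Section~\ref{sec:2} contains the hard functions and the two devices
behind the upper bounds. The three main theorems are proved in
Section~\ref{sec:3}. In Section~\ref{sec:4} we apply them to
particular extrapolation patterns.

\medskip\noindent
{\bfseries Notation.}
The scalar product is $\scal{\cdot}{\cdot}$, and $\Gamma_0(\HH)$ is
the set of proper lower semicontinuous convex functions on $\HH$.
Empty sums are $0$, empty products are $1$, and $1/(+\infty)=0$.
The \emph{envelope} of $\varphi\in\Gamma_0(\HH)$ is
$\psi\colon x\mapsto\min_{y\in\HH}(\varphi(y)+\|x-y\|^2/(2\beta))$,
the minimum being reached at $\prox_{\beta\varphi}x$. We use the
following facts \cite[Chapters~12 and~18]{Livre1}. The function
$\psi$ is convex, it has the same infimum and minimizers as
$\varphi$, and $\nabla\psi=(\Id-\prox_{\beta\varphi})/\beta$ is
$1/\beta$-Lipschitzian. Conversely, every convex function with a
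$1/\beta$-Lipschitzian gradient is the envelope of a function in
$\Gamma_0(\HH)$. Given integers $0=n_0<n_1<\cdots$, we call
$I_i=\{n_i,\ldots,n_{i+1}-1\}$ the $i$th \emph{block}.

\section{Preliminary results}
\label{sec:2}

The exact constants will be expressed through the following
function.

\begin{lemma}
\label{l:phi}
Let $K\in\NN$ and let $(L_i)_{0\leq i\leq K}$ be in $\RPP$. Set
\begin{equation}
\label{e:B}
B_0=0,\quad B_{i+1}=\Big(\sqrt{L_i}+\sqrt{L_i+B_i}\Big)^2
\;\;(0\leq i\leq K),\quad\text{and}\quad
\Phi(L_0,\ldots,L_K)=B_{K+1}.
\end{equation}
Let $(\rho_k)_{k\in\NN}$ be as in \eqref{e:rho}. Then:
\begin{enumerate}
\item
\label{l:phii}
$B_{i+1}$ is the only $B\in\RPP$ such that $B-B_i=2\sqrt{L_iB}$.
\item
\label{l:phiii}
$\Phi$ is positively homogeneous and increasing in each variable,
and $\Phi(L_0,\ldots,L_K)\leq4\big(\sum_{i=0}^K\sqrt{L_i}\big)^2$.
\item
\label{l:phiiii}
The maximum of $\Phi(L_0,\ldots,L_K)$ subject to
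$\sum_{i=0}^KL_i=1$ exists and equals $1/\rho_K$.
\item
\label{l:phiiv}
$(\rho_k)_{k\in\NN}$ is decreasing and $k\rho_k\to1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:phii}: Solve the quadratic equation in $\sqrt{B}$.

\ref{l:phiii}: This follows by induction from \eqref{e:B} and
$\sqrt{B_{i+1}}\leq\sqrt{B_i}+2\sqrt{L_i}$.

\ref{l:phiiii}: Set $y_i=(L_0+\cdots+L_i)/B_{i+1}$ and
$\zeta_i=\sqrt{L_i/B_{i+1}}$. Then $y_0=\rho_0$ and, by
\ref{l:phii}, $1-2\zeta_i=B_i/B_{i+1}\geq0$. If $i\geq1$ and
$y_{i-1}\geq\rho_{i-1}$, then
\begin{equation}
y_i=(1-2\zeta_i)y_{i-1}+\zeta_i^2
\geq(1-2\zeta_i)\rho_{i-1}+\zeta_i^2
=\rho_i+(\zeta_i-\rho_{i-1})^2.
\end{equation}
Hence $y_K\geq\rho_K$. Now choose $L_0=1$ and, successively,
$L_i=\rho_{i-1}^2B_i/(1-2\rho_{i-1})$. By \ref{l:phii},
$B_{i+1}=B_i/(1-2\rho_{i-1})$. Thus $\zeta_i=\rho_{i-1}$ for
$1\leq i\leq K$, and $y_K=\rho_K$. It remains to rescale.

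\ref{l:phiiv}: The sequence decreases to $0$, and
$1/\rho_{k+1}-1/\rho_k=1/(1-\rho_k)\to1$.
\end{proof}

Our hard functions are maxima of affine functions with orthogonal
slopes and staggered heights. This construction goes back to
Nemirovski \cite{Nemi94}, and its smoothing by infimal convolution
appears in \cite{Guzm15}. In those works each round of oracle calls
reveals a direction. Here a direction stays hidden until the orbit
has covered a certain distance in the preceding one, and the
negative masses control how fast it can do so.

\begin{lemma}
\label{l:stair}
Let $K\in\NN$, let $(L_i)_{0\leq i\leq K}$ be in $\RPP$, and set
$E=1/\Phi(L_0,\ldots,L_K)$. There exists a continuous convex
function $\varphi\colon\HH\to\left[0,+\infty\right[$, with envelope
$\psi$, which vanishes at a unit vector and has the following
property. Let $N\geq1$, let $(\mu_{n,j})_{0\leq j\leq n<N}$ be a
real array whose rows sum to $1$, let $(\tau_n)_{0\leq n<N}$ and
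$(\delta_n)_{0\leq n<N}$ be in $\RPP$, and set
\begin{equation}
\label{e:gen}
x_0=0\quad\text{and}\quad
x_{n+1}=\overline{x}_n+\frac{\tau_n}{\delta_n}
\big(\prox_{\delta_n\varphi}\overline{x}_n-\overline{x}_n\big),
\quad\text{where}\quad\overline{x}_n=\sum_{j=0}^n\mu_{n,j}x_j.
\end{equation}
For $0\leq m\leq n\leq N$, set
$\ell_{m,n}=\sum_{k=m}^{n-1}\tau_k\prod_{l=k+1}^{n-1}(1+\nu_l)$.
Let $J\in\{0,\ldots,K\}$ and $0=n_0<\cdots<n_{J+1}=N$ be such that
\begin{equation}
\label{e:hide}
(1+\nu_n)\ell_{n_i,n}+\delta_n\leq L_i
\quad\text{whenever}\quad 0\leq i\leq\min\{J,K-1\}
\quad\text{and}\quad n\in I_i.
\end{equation}
Then:
\begin{enumerate}
\item
\label{l:si}
If $\ell_{n_J,N}\leq L_J$, then $\varphi\geq E$ on
$\conv\{x_0,\ldots,x_N\}$.
\item
\label{l:sii}
If $\ell_{n_J,N}+\beta/2\leq L_J$, then $\psi\geq E$ on
$\conv\{x_0,\ldots,x_N\}$.
\item
\label{l:siii}
If $J<K$ and $\beta/2\leq L_K$, then $\psi\geq E$ on
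$\aff\{x_0,\ldots,x_N\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $(B_i)$ as in \eqref{e:B}, set $c_{K+1}=E$ and, for
$i=K,\ldots,0$,
\begin{equation}
c_i=\Bigg(1+\sqrt{\frac{L_i}{L_i+B_i}}\Bigg)c_{i+1}
\quad\text{and}\quad\alpha_i=\sqrt{\frac{c_i-c_{i+1}}{L_i}}.
\end{equation}
Then $c_0>\cdots>c_{K+1}$ and $c_i-\alpha_i^2L_i=c_{i+1}$. Writing
$a=\sqrt{L_i}$ and $b=\sqrt{L_i+B_i}$, we have
$bc_i=(a+b)c_{i+1}$ and $c_i/(c_i-c_{i+1})=(a+b)/a$. Therefore
\begin{equation}
B_ic_i+\frac{c_i^2}{\alpha_i^2}=\big(b^2-a^2+a(a+b)\big)c_i
=(a+b)^2c_{i+1}=B_{i+1}c_{i+1},
\end{equation}
and summation gives $\sum_{i=0}^Kc_i^2/\alpha_i^2=B_{K+1}E=1$. Let
$(e_i)_{0\leq i\leq K}$ be orthonormal in $\HH$, and define
\begin{equation}
\varphi_i\colon x\mapsto\max\Big\{0,\max_{0\leq k\leq i}
\big(c_k-\alpha_k\scal{x}{e_k}\big)\Big\}
\quad\text{and}\quad\varphi=\varphi_K.
\end{equation}
Then $\varphi$ vanishes at the unit vector
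$\sum_{i=0}^K(c_i/\alpha_i)e_i$. Taking the envelope of each affine
piece, we get
\begin{equation}
\label{e:minor}
(\forall i\in\{0,\ldots,K\})(\forall x\in\HH)\quad
\psi(x)\geq c_i-\alpha_i\scal{x}{e_i}-\beta\alpha_i^2/2.
\end{equation}
Set $V_i=\spn\{e_0,\ldots,e_i\}$. We claim that, for
$0\leq i\leq J$ and $n_i\leq n\leq n_{i+1}$,
\begin{equation}
\label{e:claim}
\{x_0,\ldots,x_n\}\subset V_i\quad\text{and}\quad
D_{i,n}=\conv\big\{\scal{x_j}{e_i}\big\}_{0\leq j\leq n}
\;\text{has length at most}\;\alpha_i\ell_{n_i,n}.
\end{equation}
We argue by induction on $i$ and, for fixed $i$, on $n$. At
$n=n_i$ the claim holds with $D_{i,n}=\{0\}$, because either
$n=0$, or $i\geq1$ and $\{x_0,\ldots,x_{n_i}\}\subset V_{i-1}$.

Suppose that \eqref{e:claim} holds for some $n\in I_i$. Then
$\overline{x}_n\in V_i$. Grouping the positive and the negative
weights, we can write
$\scal{\overline{x}_n}{e_i}=\zeta+\nu_n(\zeta-\zeta')$ with $\zeta$
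and $\zeta'$ in $D_{i,n}$. Hence the interval
$D=\conv(D_{i,n}\cup\{\scal{\overline{x}_n}{e_i}\})$ has length at
most $\alpha_i(1+\nu_n)\ell_{n_i,n}$. Since $0\in D$, this number
also bounds $\scal{\overline{x}_n}{e_i}$ from above. Now set
$y=\prox_{\delta_n\varphi_i}\overline{x}_n$. Then
\begin{equation}
\label{e:dir}
\frac{y-\overline{x}_n}{\delta_n}\in-\partial\varphi_i(y)
\subset\conv\{0,\alpha_0e_0,\ldots,\alpha_ie_i\},
\end{equation}
and in particular $y\in V_i$. If $i<K$, then \eqref{e:dir} and
\eqref{e:hide} yield $\scal{y}{e_i}\leq\alpha_iL_i$. Consequently,
for every $k\in\{i+1,\ldots,K\}$,
\begin{equation}
\varphi_i(y)\geq c_i-\alpha_i^2L_i=c_{i+1}\geq c_k
=c_k-\alpha_k\scal{y}{e_k}.
\end{equation}
Thus $\varphi(y)=\varphi_i(y)$, which is also true if $i=K$. Since
$\varphi\geq\varphi_i$, it follows that
$y=\prox_{\delta_n\varphi}\overline{x}_n$. We then deduce from
\eqref{e:gen} and \eqref{e:dir} that $x_{n+1}\in V_i$ and
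$|\scal{x_{n+1}-\overline{x}_n}{e_i}|\leq\alpha_i\tau_n$. The
length of $D_{i,n+1}$ is therefore at most
$\alpha_i((1+\nu_n)\ell_{n_i,n}+\tau_n)=\alpha_i\ell_{n_i,n+1}$,
and the claim is proved.

\ref{l:si}\&\ref{l:sii}: Let $x\in\conv\{x_0,\ldots,x_N\}$. By
\eqref{e:claim}, $\scal{x}{e_J}\leq\alpha_J\ell_{n_J,N}$. Hence
$\varphi(x)\geq c_J-\alpha_J^2\ell_{n_J,N}$ and, by
\eqref{e:minor}, $\psi(x)\geq c_J-\alpha_J^2(\ell_{n_J,N}+\beta/2)$.
It remains to note that $c_J-\alpha_J^2L_J=c_{J+1}\geq E$.

\ref{l:siii}: The affine hull lies in $V_J$, which is orthogonal to
$e_K$. Apply \eqref{e:minor} with $i=K$.
\end{proof}

\begin{remark}
\label{r:inst}
In Lemma~\ref{l:stair}, $(\varphi,0,0)\in\mathcal P$ and
$(0,\psi,0)\in\mathcal G$. On these instances, \eqref{e:algo}
coincides with \eqref{e:gen} for $\tau_n=\lambda_n\gamma_n$, with
$\delta_n=\gamma_n$ in the first case and $\delta_n=\beta$ in the
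second. Only $K+1$ dimensions are used.
\end{remark}

The next lemma will show that a block of memoryless steps supplies
the same affine minorant inequality as one long proximal step.

\begin{lemma}
\label{l:cat}
Let $\varphi\in\Gamma_0(\HH)$, let $y\in\HH$, and let $\gamma$,
$\delta$, and $L$ be in $\RPP$. Suppose that either
$\gamma=\delta$, or $\gamma\leq3\delta/2$ and $L\geq\delta/2$. Set
$u=(y-\prox_{\delta\varphi}y)/\delta$ and $y'=y-\gamma u$. Let
$\xi\in\RR$ and $v'\in\HH$ satisfy
\begin{equation}
\label{e:cat1}
(\forall x\in\HH)\quad\varphi(x)\geq\xi+\scal{x-y'}{v'}+L\|v'\|^2.
\end{equation}
Set $\omega=\gamma/(2L+2\gamma-\delta)$ and
$v=\omega u+(1-\omega)v'$. Then
\begin{equation}
\label{e:cat2}
(\forall x\in\HH)\quad
\varphi(x)\geq\xi+\scal{x-y}{v}+(L+\gamma)\|v\|^2.
\end{equation}
\end{lemma}
\begin{proof}
In both cases $2L+\gamma-\delta>0$, so that $0<\omega<1$. Let
$x\in\HH$, and set $p=\prox_{\delta\varphi}y$ and $d=u-v'$. Then
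$u\in\partial\varphi(p)$ and $y'-p=(\delta-\gamma)u$. Using
\eqref{e:cat1} at the point $p$, we obtain
\begin{equation}
\label{e:cat3}
\varphi(x)\geq\varphi(p)+\scal{x-p}{u}
\geq\xi+\scal{x-y'}{u}+L\|v'\|^2+(\delta-\gamma)\scal{u}{d}.
\end{equation}
Add $\omega$ times \eqref{e:cat3} to $1-\omega$ times
\eqref{e:cat1}, and substitute $v'=v-\omega d$ and
$u=v+(1-\omega)d$. This gives
\begin{align}
\varphi(x)-\xi-\scal{x-y}{v}
&\geq\gamma\scal{u}{v}+L\|v'\|^2+\omega(\delta-\gamma)\scal{u}{d}
\nonumber\\
&=(L+\gamma)\|v\|^2+\big(\gamma-\omega(2L+2\gamma-\delta)\big)
\scal{v}{d}\nonumber\\
&\quad+\omega\big(L\omega+(\delta-\gamma)(1-\omega)\big)\|d\|^2
\nonumber\\
&=(L+\gamma)\|v\|^2+\frac{\omega^2}{\gamma}
\big(L(2\delta-\gamma)-(\delta-\gamma)^2\big)\|d\|^2.
\end{align}
The last bracket equals $L\delta$ in the first case. In the second,
it is at least
$\delta(2\delta-\gamma)/2-(\delta-\gamma)^2
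=\gamma(3\delta/2-\gamma)\geq0$.
\end{proof}

To spend a small budget efficiently, we combine the two families
unified in \cite{Comb17}: the current iterate is pushed away from a
running mean of the orbit. Related decouplings of averaging and
momentum appear in \cite{Atto19,MaYa19}, and the energy estimate
below follows the classical pattern of \cite{Beck09,Nest83}. What
matters here is a parametrization in which the negative mass can be
read off.

\begin{proposition}
\label{p:mean}
Let $(\gamma_n)_{0\leq n<N}$ be in $\left]0,\beta\right]$, let
$(r_n)_{0\leq n<N}$ be in $\RPP$, and set $q_n=r_n-\gamma_n/r_n$.
Suppose that $q_n\geq0$ for $n<N$ and that $q_n\leq r_{n+1}$ for
$n<N-1$. Set $A_0=0$ and
\begin{equation}
\label{e:par}
s_n=\frac{r_n+\sqrt{r_n^2+4A_n}}{2},\quad A_{n+1}=s_n(s_n-q_n),
\quad t_n=\frac{r_n}{s_n},\quad
\theta_n=\frac{\gamma_n}{t_n^2A_{n+1}}.
\end{equation}
Let $(f,g,x_0)\in\mathcal F$, set $w_0=z_0=x_0$, and iterate
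\begin{equation}
\label{e:mean}
\begin{array}{l}
\text{for}\;n=0,\ldots,N-1\\
\left\lfloor
\begin{array}{l}
\overline{x}_n=(1-t_n)w_n+t_nz_n\\
x_{n+1}=\prox_{\gamma_nf}\big(\overline{x}_n-\gamma_n
\nabla g(\overline{x}_n)\big)\\
z_{n+1}=z_n+(x_{n+1}-\overline{x}_n)/t_n\\
w_{n+1}=(1-\theta_n)w_n+\theta_nx_{n+1}.
\end{array}
\right.
\end{array}
\end{equation}
Then:
\begin{enumerate}
\item
\label{p:mi}
$w_n\in\conv\{x_0,\ldots,x_n\}$ for $n\leq N$, and
$w_{n+1}=x_{n+1}$ whenever $q_n=0$.
\item
\label{p:mii}
\eqref{e:mean} is Algorithm~\ref{algo:1} for a scheme with
$\lambda_n\equiv1$ that does not depend on the instance. For
$n<N-1$,
\begin{equation}
\overline{x}_{n+1}=x_{n+1}+\nu_{n+1}(x_{n+1}-w_n)
\quad\text{and}\quad\nu_{n+1}\leq\frac{r_{n+1}-q_n}{r_n}.
\end{equation}
\item
\label{p:miii}
The error at $w_N$ is at most $1/(2A_N)$.
\item
\label{p:miv}
$4A_N\geq\big(\sum_{n=0}^{N-1}\gamma_n/r_n\big)^2-q_{N-1}^2$.
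\end{enumerate}
\end{proposition}
\begin{proof}
By induction, $0\leq q_n<r_n\leq s_n$ and $A_{n+1}>0$. Moreover,
$s_n$ is the only strictly positive solution of $s(s-r_n)=A_n$.
Since $\gamma_n=r_n(r_n-q_n)$, we infer from \eqref{e:par} that
\begin{equation}
\label{e:id}
\theta_n=\frac{s_n(r_n-q_n)}{r_n(s_n-q_n)},\quad
1-\theta_nt_n=\frac{s_n-r_n}{s_n-q_n}=\frac{A_n}{A_{n+1}},
\quad\text{and}\quad
1-\theta_n=\frac{q_n}{r_n}\,\frac{A_n}{A_{n+1}}.
\end{equation}
In particular, $t_n$ and $\theta_n$ lie in $\left]0,1\right]$,
$A_n\leq A_{n+1}$, and $t_0=\theta_0=1$.

\ref{p:mi}: This follows from \eqref{e:mean} and \eqref{e:id}.

\ref{p:mii}: Let $n<N-1$. By \eqref{e:mean},
$z_{n+1}=w_n+(x_{n+1}-w_n)/t_n$. Hence
$\overline{x}_{n+1}=x_{n+1}+\eta(x_{n+1}-w_n)$ where, by
\eqref{e:id},
\begin{equation}
\eta=(1-t_{n+1})\theta_n+\frac{t_{n+1}}{t_n}-1
=\frac{t_{n+1}}{t_n}(1-\theta_nt_n)-(1-\theta_n)
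=\frac{A_n}{A_{n+1}}\,\frac{s_nt_{n+1}-q_n}{r_n}.
\end{equation}
Since $s_n(s_n-r_{n+1})\leq s_n(s_n-q_n)=A_{n+1}$, we have
$s_n\leq s_{n+1}$. This gives $s_nt_{n+1}\leq r_{n+1}$. Combined
with $s_{n+1}^2(1-t_{n+1})=A_{n+1}=s_n^2(1-q_n/s_n)$, it also gives
$s_nt_{n+1}\geq q_n$. Thus $0\leq\eta\leq(r_{n+1}-q_n)/r_n$. As
$w_n$ is a convex combination of $x_0,\ldots,x_n$ with coefficients
determined by $(\theta_k)_{k<n}$, row $n+1$ is independent of the
instance and has negative mass $\eta$.

\ref{p:miii}: We may assume that $h(\widehat{x})=0$. The point
$x_{n+1}$ minimizes the $1/\gamma_n$-strongly convex function
\begin{equation}
x\mapsto f(x)+g(\overline{x}_n)+\scal{x-\overline{x}_n}
{\nabla g(\overline{x}_n)}+\frac{\|x-\overline{x}_n\|^2}{2\gamma_n}.
\end{equation}
As $\gamma_n\leq\beta$, this function lies between $h$ and
$h+\|\cdot-\overline{x}_n\|^2/(2\gamma_n)$. Therefore
\begin{equation}
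(\forall x\in\HH)\quad h(x_{n+1})\leq h(x)+
\frac{\|\overline{x}_n-x\|^2-\|x_{n+1}-x\|^2}{2\gamma_n}.
\end{equation}
Take $x=(1-t_n)w_n+t_n\widehat{x}$. Then
$\overline{x}_n-x=t_n(z_n-\widehat{x})$ and
$x_{n+1}-x=t_n(z_{n+1}-\widehat{x})$, and convexity yields
\begin{equation}
h(w_{n+1})\leq(1-\theta_nt_n)h(w_n)+\frac{\theta_nt_n^2}{2\gamma_n}
\big(\|z_n-\widehat{x}\|^2-\|z_{n+1}-\widehat{x}\|^2\big),
\end{equation}
where the first term is absent if $n=0$. Multiplying by $A_{n+1}$,
using \eqref{e:par} and \eqref{e:id}, and summing, we obtain
$A_Nh(w_N)\leq\|x_0-\widehat{x}\|^2/2\leq1/2$.

\ref{p:miv}: We have $\sqrt{q_n^2+4A_{n+1}}=2s_n-q_n$. Hence, for
$n<N-1$,
\begin{equation}
2s_{n+1}-q_{n+1}=\sqrt{r_{n+1}^2+4A_{n+1}}
+\frac{\gamma_{n+1}}{r_{n+1}}
\geq2s_n-q_n+\frac{\gamma_{n+1}}{r_{n+1}}.
\end{equation}
Since $2s_0-q_0\geq\gamma_0/r_0$, we conclude that
$\sqrt{q_{N-1}^2+4A_N}\geq\sum_{n=0}^{N-1}\gamma_n/r_n$.
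\end{proof}

If $\gamma_n\equiv\gamma$ and $r_n\equiv\sqrt{\gamma}$, then
$w_n\equiv x_n$ and \eqref{e:mean} is the method of \cite{Beck09}.

\section{Worst-case behavior of Algorithm~\ref{algo:1}}
\label{sec:3}

Our first theorem covers every sequence of budgets. A single
backward recursion determines both the order of the best error and
a scheme that reaches it.

\begin{theorem}
\label{t:1}
In the setting of Definition~\ref{d:1}, set $r_N=\kappa_N=0$. For
$n=N-1,\ldots,0$, let $r_n$ be the strictly positive solution of
\begin{equation}
\label{e:r}
r_n-\frac{\gamma_n}{r_n}=\frac{r_{n+1}}{1+\kappa_{n+1}},
\qquad\text{and set}\qquad
\sigma=\sum_{n=0}^{N-1}\frac{\gamma_n}{r_n}.
\end{equation}
Then:
\begin{enumerate}
\item
\label{t:1i}
$1/(16\sigma^2)$ is unavoidable on $\mathcal P$, and hence on
$\mathcal F$.
\item
\label{t:1ii}
If $\max_n\gamma_n\leq\beta$, then $2/\sigma^2$ is attainable on
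$\mathcal F$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:1i}: Set $n_0=0$. As long as $n_i<N$, let $n_{i+1}$ be the
smallest $n>n_i$ such that $n=N$ or
$\prod_{k=n_i+1}^n(1+\kappa_k)>2$. This produces
$0=n_0<\cdots<n_{K+1}=N$. Set
\begin{equation}
d_n=\frac{\gamma_n}{r_n},\quad S_i=\sum_{n\in I_i}d_n,
\quad\text{and}\quad L_i=2r_{n_i}S_i.
\end{equation}
Fix $i\in\{0,\ldots,K\}$ and, for $n_i\leq n\leq n_{i+1}$, write
$\pi_n=\prod_{k=n_i+1}^n(1+\kappa_k)$. For $n\in I_i$ we have
$1\leq\pi_n\leq2$ and, by \eqref{e:r},
$r_n/\pi_n=d_n/\pi_n+r_{n+1}/\pi_{n+1}$. In addition,
$\pi_{n_{i+1}}>2$ or $r_{n_{i+1}}=0$. It follows that
\begin{equation}
\label{e:blk}
(\forall n\in I_i)\quad\frac{r_n}{\pi_n}\leq r_{n_i}
\qquad\text{and}\qquad r_{n_i}\leq S_i+\frac{r_{n_{i+1}}}{2}.
\end{equation}
Summing the second inequality over $i$ gives
$\sum_{i=0}^Kr_{n_i}\leq2\sigma$. By
Lemma~\ref{l:phi}\ref{l:phiii} and the Cauchy--Schwarz inequality,
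\begin{equation}
\label{e:16}
\Phi(L_0,\ldots,L_K)\leq
8\Bigg(\sum_{i=0}^Kr_{n_i}\Bigg)\Bigg(\sum_{i=0}^KS_i\Bigg)
\leq16\sigma^2.
\end{equation}
Let $\varphi$ be given by Lemma~\ref{l:stair}, and run any
admissible scheme on $(\varphi,0,0)$. By Remark~\ref{r:inst},
$\tau_n\leq\gamma_n=\delta_n$. Hence, for $n\in I_i$,
\eqref{e:blk} yields
\begin{equation}
\ell_{n_i,n+1}\leq(1+\nu_n)\ell_{n_i,n}+\delta_n
\leq\sum_{k=n_i}^n\gamma_k\frac{\pi_n}{\pi_k}
\leq2\sum_{k=n_i}^nd_k\frac{r_k}{\pi_k}\leq L_i.
\end{equation}
Lemma~\ref{l:stair}\ref{l:si}, applied with $J=K$, and \eqref{e:16}
now give $\varphi(x_N)\geq1/(16\sigma^2)$.

\ref{t:1ii}: Proposition~\ref{p:mean} applies with
$q_n=r_{n+1}/(1+\kappa_{n+1})$. If $n<N-1$ and
$\kappa_{n+1}<+\infty$, it gives
$\nu_{n+1}\leq\kappa_{n+1}q_n/r_n\leq\kappa_{n+1}$. The scheme is
therefore admissible. Since $q_{N-1}=0$, we have $w_N=x_N$ and
$1/(2A_N)\leq2/\sigma^2$.
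\end{proof}

When each budget is $0$ or $+\infty$, the gap can be closed
completely for the proximal point and gradient methods.

\begin{theorem}
\label{t:2}
In the setting of Definition~\ref{d:1}, let
$0=n_0<n_1<\cdots<n_{K+1}=N$. Suppose that $\kappa_n=+\infty$ if
$n\in\{n_1,\ldots,n_K\}$, and that $\kappa_n=0$ otherwise. For
$0\leq i\leq K$, set
\begin{equation}
G_i=\sum_{n\in I_i}\gamma_n\quad\text{and}\quad
G_i'=G_i-\gamma_{n_{i+1}-1}+\beta.
\end{equation}
Then:
\begin{enumerate}
\item
\label{t:2i}
$1/\Phi(G_0,\ldots,G_K)$ is optimal on $\mathcal P$.
\item
\label{t:2ii}
If $\max_n\gamma_n\leq3\beta/2$, then
$1/\Phi(G'_0,\ldots,G'_{K-1},G_K+\beta/2)$ is optimal on
$\mathcal G$.
\item
\label{t:2iii}
Suppose that $\max_n\gamma_n\leq3\beta/2$, that schemes have one
more row, of unrestricted negative mass, and that the error is
measured at $\overline{x}_N=\sum_{j=0}^N\mu_{N,j}x_j$. Then
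$1/\Phi(G'_0,\ldots,G'_K,\beta/2)$ is optimal on $\mathcal G$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case, let $(L_i)_{0\leq i\leq K'}$ be the list of arguments
of $\Phi$. Thus $K'=K$ in \ref{t:2i} and \ref{t:2ii}, and $K'=K+1$
in \ref{t:2iii}. Let $(B_i)_{0\leq i\leq K'+1}$ be as in
\eqref{e:B}. Set $\delta_n=\gamma_n$ in \ref{t:2i}, and
$\delta_n=\beta$ otherwise.

\emph{The value is unavoidable.} We use Lemma~\ref{l:stair} with
$K'$ in place of $K$ and with $J=K$, together with
Remark~\ref{r:inst}. An admissible scheme has $\nu_n=0$ for
$n\in I_i\smallsetminus\{n_i\}$, and $\ell_{n_i,n_i}=0$. Hence
\begin{equation}
(\forall n\in I_i)\quad
(1+\nu_n)\ell_{n_i,n}\leq\sum_{k=n_i}^{n-1}\gamma_k,
\qquad\text{and}\qquad\ell_{n_K,N}\leq G_K.
\end{equation}
The left-hand side of \eqref{e:hide} is thus at most $G_i$ in case
\ref{t:2i}, and at most $G_i'$ otherwise. So \eqref{e:hide} holds,
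and the three assertions follow from the corresponding items of
Lemma~\ref{l:stair}.

\emph{The value is attainable.} Take an instance in the relevant
class, with $h(\widehat{x})=0$. In case \ref{t:2i}, set
$\varphi=f$. Otherwise, let $\varphi\in\Gamma_0(\HH)$ have envelope
$g$. In all cases $\varphi(\widehat{x})=0$. Let $\lambda_n\equiv1$,
and let $\overline{x}_n=x_n$ for
$n\in\{0,\ldots,N-1\}\smallsetminus\{n_1,\ldots,n_K\}$. Then
\begin{equation}
\label{e:u}
x_{n+1}=\overline{x}_n-\gamma_nu_n,\quad\text{where}\quad
u_n=\frac{\overline{x}_n-\prox_{\delta_n\varphi}\overline{x}_n}
{\delta_n}.
\end{equation}
We first show that, however the points $\overline{x}_{n_i}$ are
chosen, for every $i\in\{0,\ldots,K'\}$ there exists $v_i\in\HH$
such that
\begin{equation}
\label{e:cert}
(\forall x\in\HH)\quad\varphi(x)\geq\xi_{i+1}
+\scal{x-\overline{x}_{n_i}}{v_i}+L_i\|v_i\|^2,
\end{equation}
where $\xi_{i+1}$ is specified as follows.

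Suppose first that $i<K'$, or that we are in case \ref{t:2i}. Set
$m=n_{i+1}-1$, $p_{i+1}=\overline{x}_m-\delta_mu_m$, and
$\xi_{i+1}=\varphi(p_{i+1})$. Since
$u_m\in\partial\varphi(p_{i+1})$,
\begin{equation}
(\forall x\in\HH)\quad\varphi(x)\geq\xi_{i+1}
+\scal{x-\overline{x}_m}{u_m}+\delta_m\|u_m\|^2.
\end{equation}
Apply Lemma~\ref{l:cat} successively for $n=m-1,\ldots,n_i$, with
$y=\overline{x}_n$, $y'=\overline{x}_{n+1}$, and
$(\gamma,\delta)=(\gamma_n,\delta_n)$. Since
$\delta_m+\sum_{n=n_i}^{m-1}\gamma_n=L_i$, we reach \eqref{e:cert}.
Here $v_i$ is a convex combination of $(u_n)_{n\in I_i}$ whose
coefficients depend only on $\beta$ and the step sizes.

Suppose next that $i=K'$ in case \ref{t:2ii} or \ref{t:2iii}. Let
$w$ be the output, that is, $x_N$ or $\overline{x}_N$ respectively.
Set $\xi_{K'+1}=g(w)$, $u=\nabla g(w)$, and $p=w-\beta u$. Then
$u\in\partial\varphi(p)$ and $g(w)=\varphi(p)+\beta\|u\|^2/2$, so
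that
\begin{equation}
(\forall x\in\HH)\quad
\varphi(x)\geq\xi_{K'+1}+\scal{x-w}{u}+\frac{\beta}{2}\|u\|^2.
\end{equation}
In case \ref{t:2iii}, this is \eqref{e:cert}. In case \ref{t:2ii},
we reach \eqref{e:cert} by applying Lemma~\ref{l:cat} for
$n=N-1,\ldots,n_K$. In all three cases, $\xi_{K'+1}$ is the error
at the output.

We now choose the extrapolated points. Set $p_0=z_0=x_0$ and, for
$0\leq i\leq K'$,
\begin{equation}
\label{e:outer}
b_i=B_{i+1}-B_i,\quad
\overline{x}_{n_i}=\frac{B_ip_i+b_iz_i}{B_{i+1}},
\quad\text{and}\quad z_{i+1}=z_i-\frac{b_i}{2}v_i.
\end{equation}
Since $u_n=(\overline{x}_n-x_{n+1})/\gamma_n$, an induction shows
that, for $i\leq K'$, the points $p_i$, $z_i$, and
$\overline{x}_{n_i}$ are affine combinations of
$x_0,\ldots,x_{n_i}$ with coefficients independent of the instance.
We have thus defined an admissible scheme. Add $b_i$ times
\eqref{e:cert} at $x=\widehat{x}$ and, if $i\geq1$, $B_i$ times
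\eqref{e:cert} at $x=p_i$. By Lemma~\ref{l:phi}\ref{l:phii},
$B_{i+1}L_i=b_i^2/4$. Hence, with $\xi_0=0$,
\begin{align}
B_i\xi_i&\geq B_{i+1}\xi_{i+1}+b_i\scal{\widehat{x}-z_i}{v_i}
+\frac{b_i^2}{4}\|v_i\|^2\nonumber\\
&=B_{i+1}\xi_{i+1}+\|z_{i+1}-\widehat{x}\|^2-\|z_i-\widehat{x}\|^2.
\end{align}
Summation over $i$ gives
$B_{K'+1}\xi_{K'+1}\leq\|x_0-\widehat{x}\|^2\leq1$.
\end{proof}

\begin{remark}
The endpoints of Theorem~\ref{t:2} correspond to known results. For
$K=0$, items \ref{t:2i} and \ref{t:2ii} give the constants of the
memoryless methods \cite{Dror14,Tayl17,Tebo23}, and show that no
mean value array improves on them. For $K=N-1$, items \ref{t:2i}
and \ref{t:2iii} give the optimal values found in \cite{Jang23} and
\cite{Dror17,KimF16}. The outer recursion \eqref{e:outer} is that
of the accelerated proximal method \cite{Barr23,Gule92,Mont13}.
Running a simple method inside such an outer loop is the idea of
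\cite{LinM18,Mont13}. In the present construction no regularized
subproblem is solved and, by Lemma~\ref{l:cat}, nothing is lost.
\end{remark}

\begin{remark}
\label{r:over}
Let $\lambda\geq1$, and replace the condition $\lambda_n\leq1$ in
Definition~\ref{d:1} by $\lambda_n\leq\lambda$. The bounds on
$\ell_{m,n}$ used above are then multiplied by $\lambda$, and the
same proofs work with $(\lambda L_i)$ in place of $(L_i)$. By
homogeneity of $\Phi$, the unavoidable errors of
Theorems~\ref{t:1} and~\ref{t:2} remain unavoidable after division
by $\lambda$.
\end{remark}

So far the hard instance depends on the budgets. Our third theorem
lets the method decide when and how far to extrapolate, and charges
at most one unit for each extrapolation. Its assumption
$\lambda_n\gamma_n\leq2\beta$ holds throughout the parameter range
of \cite[Proposition~4.9]{Comb17}, where
$\lambda_n\leq2-\gamma_n/(2\beta)$.

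\begin{theorem}
\label{t:3}
Call a \emph{run} any choice of $N$, of step sizes, and of a scheme
in Algorithm~\ref{algo:1} such that
$\max_n\lambda_n\gamma_n\leq2\beta$, and associate with it
\begin{equation}
M_N=1+\sum_{n=1}^{N-1}\min\{1,\nu_n\}\in[1,N].
\end{equation}
Then:
\begin{enumerate}
\item
\label{t:3i}
Let $M$ and $Q$ be strictly positive integers. There exists an
instance in $\mathcal G$ on which every run with $N\leq MQ$ and
$M_N\leq M$ has error at least $1/(96\beta M^2Q)$ at every point of
$\conv\{x_0,\ldots,x_N\}$.
\item
\label{t:3ii}
There exists a single instance in $\mathcal G$ on which every run
has error at least
\begin{equation}
\label{e:univ}
\frac{1}{384\,\beta\,NM_N\,\big(\log_2(8N)\log_2(8M_N)\big)^2}
\end{equation}
at every point of $\conv\{x_0,\ldots,x_N\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:3i}: Let $\psi$ be given by Lemma~\ref{l:stair} for $K=2M-1$
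and $L_i\equiv6\beta Q$. By Lemma~\ref{l:phi}\ref{l:phiii},
$\Phi(L_0,\ldots,L_K)\leq96\beta M^2Q$. Consider a run on
$(0,\psi,0)$ with $N\leq MQ$ and $M_N\leq M$. Set $n_0=0$ and, as
long as $n_i<N$, let $n_{i+1}$ be the smallest $n>n_i$ such that
\begin{equation}
n=N,\quad\text{or}\quad n=n_i+Q,\quad\text{or}\quad
n<N\;\;\text{and}\;\sum_{k=n_i+1}^n\min\{1,\nu_k\}\geq1.
\end{equation}
This produces $0=n_0<\cdots<n_{J+1}=N$. Among $n_1,\ldots,n_J$, at
most $M-1$ satisfy the second alternative and at most $M-1$ satisfy
the third. Hence $J\leq K$. Each block has at most $Q$ elements.
Moreover $\sum_{k=n_i+1}^{n_{i+1}-1}\nu_k<1$, so that
$\prod_{k=n_i+1}^{n_{i+1}-1}(1+\nu_k)\leq\mathrm e$. Since
$\tau_n\leq2\beta$ and $\delta_n=\beta$, we obtain, for $n\in I_i$,
\begin{equation}
(1+\nu_n)\ell_{n_i,n}+\delta_n\leq2\mathrm e\beta(Q-1)+\beta
\leq L_i\quad\text{and}\quad
\ell_{n_J,N}+\frac{\beta}{2}\leq2\mathrm e\beta Q+\frac{\beta}{2}
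\leq L_J.
\end{equation}
We conclude with Lemma~\ref{l:stair}\ref{l:sii}.

\ref{t:3ii}: Let $\mathbb I$ be the set of pairs
$\iota=(k,l)\in\NN^2$ such that $l\leq k$. Choose mutually
orthogonal infinite-dimensional closed subspaces
$(\HH_\iota)_{\iota\in\mathbb I}$ of $\HH$, with projectors
$(P_\iota)_{\iota\in\mathbb I}$. For $\iota=(k,l)$, let
$\psi_\iota\colon\HH_\iota\to\left[0,+\infty\right[$ be the
function constructed in \ref{t:3i} for $M=2^l$ and $Q=2^{k-l}$. Let
$\widehat{x}_\iota$ be a unit vector at which it vanishes, and set
$\varepsilon_\iota=1/((k+2)(l+2))$. Then
$\sum_\iota\varepsilon_\iota^2\leq1$, so
$\widehat{x}=\sum_\iota\varepsilon_\iota\widehat{x}_\iota$ has norm
at most $1$. Define
\begin{equation}
g(x)=\sum_{\iota\in\mathbb I}\varepsilon_\iota^2\,
\psi_\iota\bigg(\frac{P_\iota x}{\varepsilon_\iota}\bigg)
\quad\text{and}\quad
U(x)=\sum_{\iota\in\mathbb I}\varepsilon_\iota\,
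\nabla\psi_\iota\bigg(\frac{P_\iota x}{\varepsilon_\iota}\bigg).
\end{equation}
The terms of the first series lie in
$[0,\|P_\iota(x-\widehat{x})\|^2/(2\beta)]$. Those of the second
are orthogonal and have norm at most
$\|P_\iota(x-\widehat{x})\|/\beta$. Hence both series converge, $g$
is convex, and $g\geq0=g(\widehat{x})$. By orthogonality, $U$ is
$1/\beta$-Lipschitzian. Summing the corresponding inequalities for
the functions $\psi_\iota$ gives
\begin{equation}
(\forall(x,y)\in\HH^2)\quad
0\leq g(y)-g(x)-\scal{y-x}{U(x)}\leq\frac{\|y-x\|^2}{2\beta}.
\end{equation}
Thus $\nabla g=U$ and $(0,g,0)\in\mathcal G$.

Consider a run on this instance. Set $k=\lceil\log_2N\rceil$,
$l=\lceil\log_2M_N\rceil$, and $\iota=(k,l)\in\mathbb I$. Then
$(P_\iota x_n/\varepsilon_\iota)_{0\leq n\leq N}$ is the orbit of
the same run on $(0,\psi_\iota,0)$. By \ref{t:3i},
$g\geq\varepsilon_\iota^2/(96\beta2^{k+l})$ on
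$\conv\{x_0,\ldots,x_N\}$. Since $2^k\leq2N$ and $2^l\leq2M_N$,
this implies \eqref{e:univ}.
\end{proof}

\section{Examples and applications}
\label{sec:4}

We first evaluate Theorem~\ref{t:1} for nonincreasing budgets.

\begin{corollary}
\label{c:1}
Suppose that $\gamma_n\equiv\gamma\in\left]0,\beta\right]$ and that
$\kappa_1\geq\cdots\geq\kappa_{N-1}$. Set
\begin{equation}
\widetilde{\kappa}_n=1-\frac{1}{1+\kappa_n}\quad\text{and}\quad
D=N+\Bigg(\sum_{n=1}^{N-1}\sqrt{\widetilde{\kappa}_n}\Bigg)^2.
\end{equation}
Then, on $\mathcal F$, $1/(96\gamma D)$ is unavoidable and
$4/(\gamma D)$ is attainable.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:1}, it suffices to show that
$\gamma D/2\leq\sigma^2\leq6\gamma D$. Set $d_n=\gamma/r_n$ and
$\widetilde{\kappa}_N=0$. Summing \eqref{e:r} gives
$\sum_{k=n}^{N-1}d_k=r_n+\sum_{k=n+1}^{N-1}\widetilde{\kappa}_kr_k$.
Hence $r_n\leq\sigma$ and
$\sum_{k=1}^{N-1}\widetilde{\kappa}_kr_k\leq\sigma$. In turn,
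\begin{equation}
\gamma N=\sum_{n=0}^{N-1}r_nd_n\leq\sigma^2\quad\text{and}\quad
\sum_{n=1}^{N-1}\sqrt{\gamma\widetilde{\kappa}_n}
=\sum_{n=1}^{N-1}\sqrt{d_n}\sqrt{\widetilde{\kappa}_nr_n}\leq\sigma,
\end{equation}
which proves the first inequality. Next, set
$\zeta_n=\gamma/r_n^2\in\left]0,1\right]$. We claim that
\begin{equation}
\label{e:zeta}
(\forall n\in\{0,\ldots,N-1\})\quad
\zeta_n\leq\max\big\{2\widetilde{\kappa}_{n+1},1/(N-n)\big\}.
\end{equation}
This is true for $n=N-1$. If it fails for some $n<N-1$, then
\eqref{e:r} yields
\begin{equation}
\zeta_{n+1}(1-\zeta_n)^2=\zeta_n(1-\widetilde{\kappa}_{n+1})^2
\geq\zeta_n(1-2\widetilde{\kappa}_{n+1})>\zeta_n(1-\zeta_n).
\end{equation}
Thus $\zeta_n<1$ and $\zeta_{n+1}>\zeta_n/(1-\zeta_n)>
\max\{2\widetilde{\kappa}_{n+2},1/(N-n-1)\}$, so that the claim
fails for $n+1$ as well. This proves \eqref{e:zeta}. Finally,
\begin{equation}
\frac{\sigma}{\sqrt{\gamma}}=\sum_{n=0}^{N-1}\sqrt{\zeta_n}
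\leq\sqrt{2}\sum_{n=1}^{N-1}\sqrt{\widetilde{\kappa}_n}+2\sqrt{N}
\leq\sqrt{6D},
\end{equation}
which is the second inequality.
\end{proof}

\begin{remark}
Let $\kappa\in\left]0,1\right[$ and
$\gamma_n\equiv\gamma\leq\beta$, and sharpen condition (a) of
\cite[Algorithm~1.2]{Comb17} to
$\sup_n\sum_j|\mu_{n,j}|\leq1+2\kappa$. By Corollary~\ref{c:1}, the
best error is of order $1/(\gamma(N+\kappa N^2))$. An arbitrarily
small constant budget thus suffices for the rate $1/N^2$.

Neither of the two special cases singled out in
\cite[Corollaries~3.2 and~3.3]{Comb17} achieves this. For mean
value arrays, see Theorem~\ref{t:2}\ref{t:2i} with $K=0$. For
inertial arrays with $0\leq\eta_n\leq\kappa$ and $\lambda_n\leq1$,
work along one coordinate with $x_0=0$, $g=0$, and
$f\colon x\mapsto\alpha\max\{0,1-x\}$, where
$\alpha=(1-\kappa)/(2\gamma N)$. By induction,
$0\leq x_{n+1}-x_n\leq\gamma\alpha/(1-\kappa)$. Hence $x_N\leq1/2$
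and the error is at least $(1-\kappa)/(4\gamma N)$. The generality
of the arrays in \cite{Comb17} is therefore of real use.
\end{remark}

Next, we limit only the number of extrapolations. By a
\emph{$K$-scheme} we mean a scheme with $\max_n\lambda_n\leq1$ in
which at most $K$ iterations extrapolate. Its worst-case error on a
class is the supremum over that class of the error at $x_N$.

\begin{corollary}
\label{c:2}
Let $K\in\NN$ and let $\rho_K$ be as in \eqref{e:rho}.
\begin{enumerate}
\item
\label{c:2i}
Let $G\in\RPP$. Over all $N$, all step sizes with sum $G$, and all
$K$-schemes, the smallest worst-case error on $\mathcal P$ is
$\rho_K/G$.
\item
\label{c:2ii}
Let $\gamma_n\equiv\gamma\in\left]0,\beta\right]$, and let
$E_{N,K}$ be the infimum over all $K$-schemes of the worst-case
error on $\mathcal F$. Then $E_{N,K}\geq\rho_K/(\gamma N)$, and
$\gamma NE_{N,K}/\rho_K\to1$ as $N/(K+1)\to+\infty$.
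\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:2i}: Suppose that a $K$-scheme extrapolates exactly $k$
times. By Theorem~\ref{t:2}\ref{t:2i} and Lemma~\ref{l:phi}, its
worst-case error is at least $\rho_k/G\geq\rho_K/G$. Equality is
obtained with $N=K+1$ and step sizes proportional to a maximizer in
Lemma~\ref{l:phi}\ref{l:phiiii}.

\ref{c:2ii}: The inequality follows from \ref{c:2i}. For the limit,
take budgets as in Theorem~\ref{t:2}, with blocks of cardinalities
$N_0,\ldots,N_K$, and use the scheme from the proof of
Theorem~\ref{t:1}\ref{t:1ii}. If $n$ and $n+1$ are in the same
block, then $r_{n+1}=q_n$ and hence $s_{n+1}=s_n$. At the last
index of a block, $q_n=0$. Thus, if $s$ is the common value of
$(s_n)_{n\in I_i}$, we have $A_{n_i}=s(s-r_{n_i})$ and
$A_{n_{i+1}}=s^2$. Lemma~\ref{l:phi}\ref{l:phii} then gives
\begin{equation}
\label{e:eff}
2A_N=\Phi\big(r_{n_0}^2/2,\ldots,r_{n_K}^2/2\big).
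\end{equation}
Furthermore, $r_n^2-q_n^2=2\gamma-\gamma^2/r_n^2\geq\gamma$.
Summing backward over $I_i$ shows first that
$r_n^2\geq\gamma(n_{i+1}-n)$, and then that
$r_{n_i}^2/2\geq\gamma\big(N_i-\sum_{j=1}^{N_i}1/(2j)\big)$.

Fix $\varepsilon\in\left]0,1\right[$. There is $C\in\RPP$,
depending only on $\varepsilon$, such that
$r_{n_i}^2/2\geq\gamma((1-\varepsilon)N_i-C)$. Set
$R=(1-\varepsilon)N-(K+1)(C+1)$, which is strictly positive when
$N/(K+1)$ is large. Let $(L_i)_{0\leq i\leq K}$ be a maximizer in
Lemma~\ref{l:phi}\ref{l:phiiii}. Since
$\sum_{i=0}^K\lceil(L_iR+C)/(1-\varepsilon)\rceil\leq N$, we can
choose the blocks so that $(1-\varepsilon)N_i-C\geq L_iR$ for every
$i$. By \eqref{e:eff} and Proposition~\ref{p:mean},
$E_{N,K}\leq1/(2A_N)\leq\rho_K/(\gamma R)$. As
$R/N\to1-\varepsilon$ and $\varepsilon$ is arbitrary, the proof is
finished.
\end{proof}

\begin{example}
The timing of the extrapolations matters. Let
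$\gamma_n\equiv\gamma\leq\beta$ and $K=\lfloor\sqrt{N}\rfloor$. By
Corollary~\ref{c:2}\ref{c:2ii} and Lemma~\ref{l:phi}\ref{l:phiiv},
$K$ well-placed extrapolations give a worst-case error equivalent
to $1/(\gamma N^{3/2})$. If they occur at consecutive iterations,
then $\sum_i\sqrt{G_i}\leq\sqrt{\gamma}(\sqrt{2N}+K)$ in
Theorem~\ref{t:2}\ref{t:2i}. By Lemma~\ref{l:phi}\ref{l:phiii}, the
error $1/(24\gamma N)$ is then unavoidable.
\end{example}

\begin{example}
Perform $N$ memoryless gradient steps of size $\beta$, and return
an affine combination of $x_0,\ldots,x_N$. By
Theorem~\ref{t:2}\ref{t:2iii} with $K=0$, the optimal error is
\begin{equation}
\frac{1}{\Phi(\beta N,\beta/2)}
=\frac{1}{\beta\big(4N+1+\sqrt{8N+1}\big)}.
\end{equation}
This improves on the value $1/(\beta(4N+\sqrt{N/\log N}+2))$
obtained in \cite[Theorem~1.2]{Lune24} by extrapolating along
$x_N-x_0$, and no affine postprocessing can do better.

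This example also shows that quadratic functions cannot yield our
lower bounds. If $g$ is quadratic with Hessian $H$, then
$x_j-\widehat{x}=(\Id-\beta H)^j(x_0-\widehat{x})$. One final
affine combination therefore produces
$\widehat{x}+p(H)(x_0-\widehat{x})$ for any polynomial $p$ of
degree at most $N$ with $p(0)=1$. In particular, it reproduces the
$N$th iterate of an accelerated method, whose error is $O(1/N^2)$.
\end{example}

\begin{example}
Let $a\in\left]0,1\right]$, and run \eqref{e:algo} indefinitely,
with $\lambda_n\gamma_n\leq2\beta$, on the instance of
Theorem~\ref{t:3}\ref{t:3ii}. If the error at $x_N$ is
$O(N^{-1-a})$ along a subsequence, then $M_N\geq cN^a/(\log N)^4$
along that subsequence, for some $c\in\RPP$. If
$\sum_n\min\{1,\nu_n\}<+\infty$, then the error stays above
$c/(N(\log N)^2)$ for some $c\in\RPP$ and every $N\geq2$. The
exponent in the $o(1/n)$ rate recalled in
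\cite[Remark~4.12]{Comb17} thus cannot be improved by any mean
value array, nor by any array with summable negative masses.

Conversely, run \eqref{e:mean} indefinitely with
$\gamma_n\equiv\beta$ and $r_n=\sqrt{\beta}(n+1)^{(1-a)/2}$.
Proposition~\ref{p:mean} gives
\begin{equation}
\nu_{n+1}\leq\frac{r_{n+1}}{r_n}-1+\frac{\beta}{r_n^2}
\leq\frac{3}{2}(n+1)^{a-1}\quad\text{and}\quad
4A_N\geq\beta\big(N^{1+a}-N^{1-a}\big).
\end{equation}
Hence $M_N=O(N^a)$ and, on every instance in $\mathcal F$, the
error at $w_N\in\conv\{x_0,\ldots,x_N\}$ is $O(N^{-1-a})$. For
every $a\in\left]0,1\right]$, the bound \eqref{e:univ} is therefore
sharp up to its logarithmic factors.
\end{example}

\begin{remark}
We have not determined the exact constant for general finite
budgets, where Theorem~\ref{t:1} leaves a factor of $32$. On the
composite class $\mathcal F$, the exact constant is identified only
in the asymptotic regime of Corollary~\ref{c:2}\ref{c:2ii}.
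\end{remark}

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}
\small

\bibitem{Alva01}
F. Alvarez and H. Attouch,
An inertial proximal method for maximal monotone operators via
discretization of a nonlinear oscillator with damping,
{\em Set-Valued Anal.,} vol. 9, pp. 3--11, 2001.

\bibitem{Atto19}
H. Attouch and A. Cabot,
Convergence of a relaxed inertial forward-backward algorithm for
structured monotone inclusions,
{\em Appl. Math. Optim.,} vol. 80, pp. 547--598, 2019.

\bibitem{Barr20}
M. Barr\'e, A. Taylor, and A. d'Aspremont,
Convergence of constrained Anderson acceleration,
arXiv:2010.15482, 2020.

\bibitem{Barr23}
M. Barr\'e, A. Taylor, and F. Bach,
Principled analyses and design of first-order methods with inexact
proximal operators,
{\em Math. Program.,} vol. 201, pp. 185--230, 2023.

\bibitem{Livre1}
H. H. Bauschke and P. L. Combettes,
{\em Convex Analysis and Monotone Operator Theory in Hilbert
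Spaces,} 2nd ed. Springer, New York, 2017.

\bibitem{Beck09}
A. Beck and M. Teboulle,
A fast iterative shrinkage-thresholding algorithm for linear
inverse problems,
{\em SIAM J. Imaging Sci.,} vol. 2, pp. 183--202, 2009.

\bibitem{Comb17}
P. L. Combettes and L. E. Glaudin,
Quasinonexpansive iterations on the affine hull of orbits: From
Mann's mean value algorithm to inertial methods,
{\em SIAM J. Optim.,} vol. 27, pp. 2356--2380, 2017.
(Numbering as in arXiv:1704.03563.)

\bibitem{Dror17}
Y. Drori,
The exact information-based complexity of smooth convex
minimization,
{\em J. Complexity,} vol. 39, pp. 1--16, 2017.

\bibitem{Dror14}
Y. Drori and M. Teboulle,
Performance of first-order methods for smooth convex minimization:
A novel approach,
{\em Math. Program.,} vol. 145, pp. 451--482, 2014.

\bibitem{Gule92}
O. G\"uler,
New proximal point algorithms for convex minimization,
{\em SIAM J. Optim.,} vol. 2, pp. 649--664, 1992.

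\bibitem{Guzm15}
C. Guzm\'an and A. Nemirovski,
On lower complexity bounds for large-scale smooth convex
optimization,
{\em J. Complexity,} vol. 31, pp. 1--14, 2015.

\bibitem{Jang23}
U. Jang, S. Das Gupta, and E. K. Ryu,
Computer-assisted design of accelerated composite optimization
methods: OptISTA,
arXiv:2305.15704, 2023.

\bibitem{KimF16}
D. Kim and J. A. Fessler,
Optimized first-order methods for smooth convex minimization,
{\em Math. Program.,} vol. 159, pp. 81--107, 2016.

\bibitem{LinM18}
H. Lin, J. Mairal, and Z. Harchaoui,
Catalyst acceleration for first-order convex optimization: From
theory to practice,
{\em J. Mach. Learn. Res.,} vol. 18, no. 212, pp. 1--54, 2018.

\bibitem{Liu26}
K. Liu,
Terminal and periodic extrapolation in gradient descent,
arXiv:2612.21818, 2026.

\bibitem{Lune24}
A. Luner and B. Grimmer,
On averaging and extrapolation for gradient descent,
arXiv:2402.12493, 2024.

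\bibitem{MaYa19}
J. Ma and D. Yarats,
Quasi-hyperbolic momentum and Adam for deep learning,
{\em Proc. Int. Conf. Learning Representations,} 2019.

\bibitem{Mann53}
W. R. Mann,
Mean value methods in iteration,
{\em Proc. Amer. Math. Soc.,} vol. 4, pp. 506--510, 1953.

\bibitem{Mont13}
R. D. C. Monteiro and B. F. Svaiter,
An accelerated hybrid proximal extragradient method for convex
optimization and its implications to second-order methods,
{\em SIAM J. Optim.,} vol. 23, pp. 1092--1125, 2013.

\bibitem{Nemi94}
A. Nemirovski,
On parallel complexity of nonsmooth convex optimization,
{\em J. Complexity,} vol. 10, pp. 451--463, 1994.

\bibitem{Nest83}
Yu. Nesterov,
A method of solving a convex programming problem with convergence
rate $O(1/k^2)$,
{\em Soviet Math. Dokl.,} vol. 27, pp. 372--376, 1983.

\bibitem{Tayl17}
A. B. Taylor, J. M. Hendrickx, and F. Glineur,
Exact worst-case performance of first-order methods for composite
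convex optimization,
{\em SIAM J. Optim.,} vol. 27, pp. 1283--1313, 2017.

\bibitem{Tebo23}
M. Teboulle and Y. Vaisbourd,
An elementary approach to tight worst case complexity analysis of
gradient based methods,
{\em Math. Program.,} vol. 201, pp. 63--96, 2023.

\end{thebibliography}
\end{document}
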